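\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tst}[1]{\left\langle #1\right\rangle_{\mathrm{test}}}
\newcommand{\upd}[1]{\left\langle #1\right\rangle_{\mathrm{upd}}}

\begin{document}
\title{Moment Matching Turns Diffusions into Jumps: The Continuous-Time Limit of Gaussian Program Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Moment Matching Turns Diffusions into Jumps}
\institute{}
\maketitle

\begin{abstract}
SOGA and its differentiable version DeGAS evaluate a probabilistic program without sampling, by replacing each truncated Gaussian with a Gaussian of equal mean and covariance. We determine what they compute on discretized switched affine diffusions as the time step tends to zero. On the tested variables, the Brownian noise disappears. It is replaced by jumps to the points where an extremal ellipsoid touches the guards. For a random walk with one test the limit is the Az\'ema martingale, and the Gaussian output becomes an arcsine law. We also find the number of moments needed to remove this bias. When the guards span the state space, every scheme that matches four moments converges to the true diffusion, whereas three moments do not suffice. We give a closed-form, differentiable scheme of order four.
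\end{abstract}

\section{Introduction}

Gaussian semantics represent the state of a probabilistic program as a Gaussian mixture (GM). Affine assignments are evaluated exactly. A test cuts each component in two, and each piece is replaced by a GM with the same moments up to some order $r$. The case $r=2$ is SOGA~\cite{soga}. DeGAS~\cite{degas} makes SOGA differentiable and uses its gradients to tune cyber-physical systems, whose programs test a continuous variable at every time step.

Two convergence results support this approach. DeGAS tends to SOGA as its smoothing vanishes~\cite{degas}, and under suitable hypotheses the order-$r$ semantics tends to the exact one as $r\to\infty$~\cite{soga}. Both concern a fixed program. In practice it is the order that is fixed, while the program grows as the model is discretized more finely. The accumulation of error along such long traces is examined in~\cite{degas} only through plots.

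We therefore ask: \emph{which system does DeGAS optimize when the time step is small?} We answer this for switched affine diffusions, in any dimension and with any number of affine guards. The answer is a jump process. Moment matching converts all the noise in the tested variables into jumps onto the guards. The jumps and their rates are given by the contact points and Lagrange multipliers of an extremal ellipsoid. This happens even when the two branches of every test are identical. The resulting error in a probability can be arbitrarily close to one, and gradients can have the wrong sign.

The bias can be removed without sending $r$ to infinity. When the guards span the state space, any way of matching four moments gives the correct limit, and four is the least order with this property.

\paragraph{Structure of the paper.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:sem} introduces the programs and their semantics. Section~\ref{sec:prop} states the limit theorems, which are proved in the Appendix. Section~\ref{sec:eval} solves an example in closed form, and Section~\ref{sec:concl} lists what remains open.

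\section{Related Work}\label{sec:related}

The closest works are~\cite{soga,degas}. Other correctness results for differentiating probabilistic programs concern smoothing~\cite{kow} or sampling-based estimators~\cite{gradinf}, rather than the error of repeated moment matching. Along a single path, SOGA is the approximation of multivariate normal probabilities due to Mendell and Elston~\cite{me}. We know of no earlier continuous-time limit theorem for either method.

Az\'ema's martingale~\cite{azema} is, up to a constant, the conditional expectation of Brownian motion given the history of its sign. \'Emery~\cite{emery} characterized it by a structure equation, and Attal and \'Emery~\cite{ae} studied vector-valued structure equations. Enriquez~\cite{enriquez} obtained Az\'ema martingales as limits of processes built from renewal sequences. Exact conditioning on signs leaves a conditional variance of order one. Moment matching drives that variance to zero, so the martingale appears in the output distribution itself.

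Our multidimensional limit involves a decomposition over contact points analogous to John's~\cite{john}. The underlying convex program also occurs in differential privacy~\cite{yuan}. The proof uses the method of averaging over a fast variable~\cite{kurtz}. The new ingredients are the identification of the covariance as the fast variable, its logarithmic scale, and the Lyapunov functions that control it.

Fourth moments are a classical means of excluding jumps; compare the characterization of Brownian motion in~\cite{weso}. In Markov chain approximations of diffusions~\cite{kd}, small increments are part of the consistency assumptions. Here a scheme may split components arbitrarily, and the smallness of both increments and components has to be proved.

\section{Syntax and Semantics}\label{sec:sem}

\paragraph{Notation.}
We write $\normal(m,\Sigma)$ for the Gaussian with mean $m$ and covariance $\Sigma$, and $\varphi,\Phi$ for the standard normal density and distribution function. GMs are finite and may have degenerate components. Weak convergence is denoted by $\Rightarrow$. For processes it refers to the Skorokhod topology.

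\subsection{Syntax}

Fix $k\ge1$ \emph{guards} $\ell_i(x)=a_i^\top x-c_i$ on $\R^n$, with $|a_i|=1$. For each sign vector $s\in\{+,-\}^k$ fix matrices $A_s,B_s$ and a vector $b_s$. Given $x_0\in\R^n$, a horizon $T$ and the step $h=T/N$, the \emph{switched program} $P_N$ is
\[
\begin{array}{l}
x\sim\normal(x_0,hI);\\
\texttt{repeat }N\texttt{ times }\{\\
\qquad\text{test }\ell_1(x)\ge0,\ \dots,\ \ell_k(x)\ge0\text{ in turn, with outcomes }s=(s_1,\dots,s_k);\\
\qquad\xi\sim\normal(0,I);\quad x:=x+h(A_sx+b_s)+\sqrt h\,B_s\xi\quad\}.
\end{array}
\]
The loop is unrolled and the tests are nested, so $s$ is stored in the control flow. The program is the Euler scheme for
\begin{equation}\label{eq:sde}
dX_t=(A_{s(X_t)}X_t+b_{s(X_t)})\,dt+B_{s(X_t)}\,dW_t,\qquad X_0=x_0,
\end{equation}
where $s(x)$ is the sign vector of the guards at $x$.

After a rotation, the $a_i$ span the space $\R^d$ of the first $d$ coordinates. We call these the \emph{tested variables}. Let $Q_s=B_sB_s^\top$, and let $G_s$ be its upper-left $d\times d$ block. Our only standing assumption is that \emph{every $G_s$ is positive definite}. The hyperplanes $\ell_i=0$ cut $\R^d$ into open \emph{cells}. On each cell, $G(y)=G_{s(y)}$ is constant.

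With noise scaled as $\sqrt h$, the bouncing ball of~\cite{degas} has this form. So does the thermostat, up to its first switch.

\subsection{Semantics}

\begin{definition}
A \emph{scheme of order $r$} evaluates affine and random assignments exactly. At a test, it replaces each of the two truncations of each component by some GM with the same mixed moments of degree at most $r$.
\end{definition}

The choice of GM is arbitrary and may depend on $N$ and on the path. The order-$r$ semantics of~\cite{soga} is one such scheme. SOGA is the scheme of order two that always chooses a single Gaussian.

\paragraph{DeGAS and SOGA agree on switched programs.}
The language of~\cite{degas} tests only single variables. To test $\ell_i$, overwrite a variable occurring in it by $a_i^\top x$, test that variable, and undo the assignment. For small $h$, the update is likewise a sequence of linear assignments in which the assigned variable occurs on the right-hand side. DeGAS smooths neither such assignments nor nondegenerate Gaussian draws. Its set of smoothed variables therefore stays empty, and it equals SOGA on $P_N$ for \emph{every} value of its smoothing parameter.

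\paragraph{The component chain.}
Follow one component through the program, choosing branches and mixture components according to their probabilities. This defines a random sequence $(m,\Sigma)$. The output of the scheme is the average of $\normal(m,\Sigma)$ at the end of the program. Each iteration consists of $k+1$ \emph{moves}: $k$ tests and one update. We space the moves $h/(k+1)$ apart in time, and let the loop continue beyond $T$.

An update sends $(m,\Sigma)$ to
\[
\bigl(m+h(A_sm+b_s),\ (I+hA_s)\Sigma(I+hA_s)^\top+hQ_s\bigr).
\]
For a test of $\ell(x)=a^\top x-c$, put
\[
v=a^\top\Sigma a,\qquad z=\ell(m)/\sqrt v,\qquad w=\Sigma a/\sqrt v .
\]
The component is the law of $m+\zeta w+\eta$, where $\zeta\sim\normal(0,1)$ and $\eta\sim\normal(0,\Sigma-ww^\top)$ are independent. The test reveals the sign of $\zeta+z$. Let $M$ and $V$ be the conditional mean and variance of $\zeta$ given that sign. SOGA performs the move
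\begin{equation}\label{eq:test}
m\mapsto m+Mw,\qquad \Sigma\mapsto\Sigma-(1-V)ww^\top .
\end{equation}
We call the outcome a \emph{crossing} if its sign is opposite to that of $z$.

\begin{example}\label{ex:walk}
Let $T=1$ and let $W_N(\theta)$ be the scalar program
\[
\begin{array}{l}
x\sim\normal(\theta,h);\\
\texttt{repeat }N\texttt{ times }\{\ \texttt{if }x\ge0\ \{\texttt{skip}\}\texttt{ else }\{\texttt{skip}\};\\
\qquad\xi\sim\normal(0,1);\quad x:=x+\sqrt h\,\xi\ \}.
\end{array}
\]
Its exact output is $\normal(\theta,1+h)$. Without the test, SOGA would be exact too.
\end{example}

\section{Properties of the Continuous-Time Limit}\label{sec:prop}

\paragraph{Order two.}
We first explain the mechanism informally on Example~\ref{ex:walk}. A test removes the tail of a component that lies across the threshold. Moment matching then restores a Gaussian tail, and the next test removes it again. Each removal takes variance out of the component. This loss balances the incoming noise when $v\approx m^2/(2\log N)$. The components thus shrink to points, and all the variance is carried by rare crossings, which move $m$ to about $0$. For the total variance to grow at unit rate, crossings must occur at rate $1/m^2$.

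With several guards, the direction of a jump depends on the shape of the covariance. That shape solves an optimization problem.

\begin{definition}
For $y$ in a cell, let $C_*(y)$ be the solution of
\begin{equation}\label{eq:sdp}
\min\bigl\{\tr(G(y)C^{-1})\ :\ C\succ0,\ \ a_i^\top Ca_i\le\ell_i(y)^2\text{ for all }i\bigr\}.
\end{equation}
Guard $i$ is \emph{active} if its constraint is tight. Put
\[
u_i(y)=-\ell_i(y)\,\frac{C_*(y)a_i}{a_i^\top C_*(y)a_i}.
\]
A \emph{contact decomposition} at $y$ is a vector $\lambda\ge0$, supported on the active guards, such that $\sum_i\lambda_i\,u_i(y)u_i(y)^\top=G(y)$.
\end{definition}

The feasible set is bounded. The objective is strictly convex and diverges at singular matrices. Hence $C_*(y)$ exists, is unique, and is continuous on each cell. The Lagrange conditions read
\begin{equation}\label{eq:kkt}
C_*^{-1}GC_*^{-1}=\sum_{i\text{ active}}\mu_i\,a_ia_i^\top,\qquad\mu_i\ge0,
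\end{equation}
so $\lambda_i=\mu_i\ell_i(y)^2$ is a contact decomposition. Since $u_i^\top C_*^{-1}u_i=1$ for active $i$, every contact decomposition satisfies
\begin{equation}\label{eq:rate}
\textstyle\sum_i\lambda_i=\tr(GC_*^{-1}).
\end{equation}

Geometrically, the constraints say that the ellipsoid $\{y+u:u^\top C^{-1}u<1\}$ lies in the cell. A Brownian motion with covariance $G$, started at $y$, leaves this ellipsoid in mean time $1/\tr(GC^{-1})$. Thus $C_*$ describes the ellipsoid centred at $y$ with the longest mean exit time. It touches an active guard $i$ at the point $y+u_i(y)$.

\begin{theorem}\label{thm:jump}
Let $y^N$ and $S^N$ be the mean and covariance of the tested variables in the SOGA chain of $P_N$.
\begin{enumerate}
\item[(a)] $\sup_{t\le T}\|S^N_t\|\to0$ in probability, and the processes $y^N$ are tight. If $y^N\Rightarrow Y$ along a subsequence, then along it the SOGA and DeGAS outputs on the tested variables converge weakly to the law of $Y_T$.
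\item[(b)] Every limit $Y$ spends zero time on the hyperplanes. In a suitable filtration there are predictable processes $\beta$ and $\lambda$, with $\lambda(t)$ a contact decomposition at $Y_t$ for almost every $t$, such that
\[
f(Y_t)-\int_0^t\Bigl[\beta\cdot\nabla f(Y)+\sum_i\lambda_i\bigl(f(Y+u_i(Y))-f(Y)-u_i(Y)\cdot\nabla f(Y)\bigr)\Bigr]dt'
\]
is a martingale for every $f\in C_c^\infty(\R^d)$. If $d=n$, then $\beta=A_{s(Y)}Y+b_{s(Y)}$.
\item[(c)] If $n=1$, the law of $Y$ is unique, so the whole sequence converges.
\end{enumerate}
\end{theorem}

There is no second-derivative term in (b). The limit has no Brownian part, and it jumps to the $i$-th contact point at rate $\lambda_i$. When $d=n$, its instantaneous mean and covariance are exactly those of~\eqref{eq:sde}. Comparisons of means and standard deviations can therefore miss the discrepancy: in Example~\ref{ex:walk}, both are exact for every $N$. Yet every switched system exhibits an error close to the largest possible.

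\begin{corollary}\label{cor:fail}
Suppose the tested part $y_0$ of $x_0$ lies in a cell. There are constants $K_1,K_2,T_0>0$ such that, for every horizon $T\le T_0$ and all sufficiently large $N$, the output event $|y-y_0|<K_1T$ has probability
\begin{itemize}
\item at least $1-K_2T$ under SOGA and DeGAS;
\item at most $K_2\sqrt T$ under the exact semantics.
\end{itemize}
\end{corollary}

\paragraph{Order four.}
We now assume $d=n$. If the $Q_s$ are positive definite, this can always be arranged by adding tests with identical branches, which leaves the exact semantics unchanged.

Bass and Pardoux~\cite{bp} proved that the martingale problem is well posed for a bounded measurable drift and a positive definite diffusion matrix that is constant on each piece of a finite polyhedral partition. By localization, \eqref{eq:sde} has a weak solution $X$, unique in law.

\begin{theorem}\label{thm:four}
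Let $d=n$.
\begin{enumerate}
\item[(a)] Under every scheme of order $r\ge4$, the output of $P_N$ converges weakly to the law of $X_T$. So does the exact output.
\item[(b)] Suppose the data of the program depend continuously on $\theta$ in a compact set, and satisfy our assumptions for each $\theta$. For bounded continuous $f$, the expectation $J_N(\theta)$ of $f$ under such a scheme converges uniformly to $J(\theta)=\E f(X^\theta_T)$. Every cluster point of minimizers of $J_N$ minimizes $J$.
\item[(c)] There is a scheme of order three for which (a) fails on Example~\ref{ex:walk}.
\end{enumerate}
\end{theorem}

Order four is compatible with sample-free differentiation.

\begin{proposition}\label{prop:scheme}
There is a scheme of order four that replaces each truncation of a nondegenerate Gaussian by three nondegenerate Gaussians. Their weights, means and covariances are analytic in the component and the guard. They are computed using arithmetic, square roots, $\varphi$ and $\Phi$.
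\end{proposition}

\section{Analytical Evaluation}\label{sec:eval}

In Example~\ref{ex:walk} we have $C_*(y)=y^2$, $u(y)=-y$ and $\lambda=1/y^2$. This is the Az\'ema martingale, in the normalization of~\cite{emery}.

\begin{proposition}\label{prop:walk}
Under SOGA and DeGAS, as $N\to\infty$:
\begin{enumerate}
\item[(a)] The output of $W_N(0)$ converges to the arcsine law, with density $1/(\pi\sqrt{2-x^2})$ on $(-\sqrt2,\sqrt2)$.
\item[(b)] For $\theta\ge0$, the probability that $W_N(\theta)$ ends with $x\ge0$ tends to
\[
\frac12+\frac{\theta}{2\sqrt{\theta^2+2}}.
\]
The exact limit is $\Phi(\theta)$.
\item[(c)] For $\theta>0$, the probability that every test succeeds tends to $\theta/\sqrt{\theta^2+2}$. The exact limit is $2\Phi(\theta)-1$.
\end{enumerate}
\end{proposition}

\paragraph{Safety margins.}
The function in (b) is the distribution function of Student's $t$ with two degrees of freedom. A Gaussian tail has become a polynomial one (Table~\ref{tab}). The margin $\theta$ that gives a risk of $1\%$ is $2.33$ for the true system and $6.96$ for the DeGAS limit. Part (c) is the limit of the Mendell--Elston approximation of a barrier probability.

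\begin{table}[t]
\centering
\caption{Limit as $N\to\infty$ of the probability that $W_N(\theta)$ ends with $x<0$.}\label{tab}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lcccc}
\toprule
\textbf{Semantics}&$\theta=0.5$&$\theta=1$&$\theta=2$&$\theta=3$\\
\midrule
Exact, or any scheme of order four&0.3085&0.1587&0.0228&0.0013\\
SOGA and DeGAS&0.3333&0.2113&0.0918&0.0477\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Gradients.}
Consider the objective $\Pr(x\ge0)-3\theta/8$ on $[0,1/3]$. For large $N$ its exact derivative is positive throughout, because $\varphi(1/3)>3/8$. Its DeGAS limit is strictly decreasing, because $(\theta^2+2)^{-3/2}<3/8$. For large $N$, DeGAS thus ranks the two endpoints in the wrong order. By the mean value theorem, its gradient has the wrong sign somewhere between them.

\section{Conclusions}\label{sec:concl}

On finely discretized switched systems, second-order Gaussian semantics describe a jump process determined by the geometry of the guards. Matching four moments restores the diffusion, and this can be done in closed form.

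Several questions remain open. For $n\ge2$ we describe every subsequential limit of SOGA, but do not prove that there is only one. We prove no rates. The small parameter in Theorem~\ref{thm:jump} is $1/\log N$, so Table~\ref{tab} gives limits and not predictions for a particular $N$. Theorem~\ref{thm:four} gives convergence of objectives and minimizers, but not of gradients, and it does not decide the particular order-three rule of~\cite{soga}. Finally, we do not treat nonlinear dynamics or the pruning of components.

\appendix
\section*{Appendix}

\section{Preliminary Estimates}

Put $L=2\log N$. The positive constants $c,K$ do not depend on $N$ and may change from line to line. We write $\Delta$ for the increment over one move and $\E'$ for expectation given the past. Estimates are stated on $[0,T]$ and for large $N$. They hold equally on every bounded time interval.

\subsection{Truncated normals}

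A crossing has probability $p=\Phi(-|z|)$. At a crossing, $M=-\sgn(z)\varphi(z)/p$, where $\sgn(0)=1$. The standard bounds on Mills' ratio give
\[
\max(|z|,\sqrt{2/\pi})\le|M|\le|z|+1.
\]
Otherwise $M=\sgn(z)\varphi(z)/(1-p)$, and $|M|\le1$. In both cases $1-V=M(M+z)\in(0,1)$. Therefore
\[
\E'M=0,\qquad \E'M^2=\E'(1-V)=\psi(z):=\frac{\varphi(z)^2}{p(1-p)}.
\]
The crossing contributes the fraction $1-p$ of $\E'M^2$. We shall use three estimates:
\begin{gather}
c\,e^{-z^2/2}\le\psi(z)\le K(1+|z|)e^{-z^2/2},\label{eq:psi}\\
1-V\ge c\,e^{-z^2}\quad\text{for both outcomes},\label{eq:shrink}\\
\E'(1-V)^2=o(\psi(z))\quad\text{as }|z|\to\infty.\label{eq:second}
\end{gather}
The first follows from the bounds on $|M|$. For the second, $1-V\ge M^2\ge\varphi(z)^2$ when there is no crossing. At a crossing, $V$ is continuous in $|z|$, is less than one, and tends to zero at infinity, so it is bounded away from one. For the third, $\E'(1-V)^2\le p+4\varphi(z)^2(|z|+1)^2$ and $p\le\psi/z^2$.

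\subsection{The variance budget}

\begin{lemma}\label{lem:budget}
For every scheme of order at least two, $\E(|m|^2+\tr\Sigma)\le K$ at all times, and
\begin{equation}\label{eq:budget}
\E\sum_{\mathrm{tests}}|\Delta m|^2+\E\sup_{t\le T}|m_t-x_0|^2\le KT.
\end{equation}
Here $K$ is uniform over $T\le1$. Moreover, for $0<\eps<1$,
\begin{equation}\label{eq:close}
h\,\E\sum_{\mathrm{tests}}v\,\ind\{z^2\le(1-\eps)L\}\le KN^{-\eps},
\end{equation}
where terms with $v=0$ count as zero.
\end{lemma}

\begin{proof}
Matching two moments means that at a test
\begin{equation}\label{eq:match}
\E'\Delta m=0,\qquad\E'(\Delta m\,\Delta m^\top+\Delta\Sigma)=0.
\end{equation}
So tests preserve $1+|m|^2+\tr\Sigma$ on average, while an update multiplies it by at most $1+Kh$. This gives the first claim.

Each update raises $\E\tr\Sigma$ by at most $Kh$. Telescoping $\E\tr\Sigma$ and using~\eqref{eq:match} bounds the sum in~\eqref{eq:budget}. Doob's inequality then bounds the supremum.

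Given the outcome of a test, $\Delta m$ has mean $Mw$. Hence $\E'|\Delta m|^2\ge\psi|w|^2\ge\psi v$. By~\eqref{eq:psi}, $\psi\ge cN^{\eps-1}$ when $z^2\le(1-\eps)L$. Now~\eqref{eq:close} follows from~\eqref{eq:budget}.\qed
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:jump}}

Fix $R>|x_0|+1$, and stop the chain after the first move that takes $|m|$ above $R$. By~\eqref{eq:budget}, this happens before time $T$ with probability $O(R^{-2})$ as $R\to\infty$, uniformly in $N$. Steps 1--5 concern the stopped chain, and their constants may depend on $R$. We drop the superscript $N$.

\paragraph{Step 1: the components shrink.}
Tests decrease $\Sigma$, so $\|\Sigma\|\le K$ on every path. An update therefore raises $v_i=a_i^\top\Sigma a_i$ by at most $K_0h$, for a constant $K_0$.

Put $\bar v_i=4(R+|c_i|)^2/L$. If $v_i>\bar v_i$ just before test $i$, then $z^2<L/4$. By~\eqref{eq:shrink}, the test lowers $v_i$ by at least $cN^{-1/2}\bar v_i>K_0h$, whatever its outcome. By induction on the iterations, $v_i\le\bar v_i$ after each test $i$, and $v_i\le\bar v_i+K_0h$ at all times. The $a_i$ span $\R^d$, so
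\[
C:=LS\quad\text{satisfies}\quad\|C\|\le K.
\]

From now on, $w$ denotes the tested part $Sa/\sqrt v$ of the vector in~\eqref{eq:test}. Then $ww^\top\preceq S$, so $|w|^2\le K/L$. The first $d$ columns of $\Sigma$ have norm at most $(\|\Sigma\|\,\|S\|)^{1/2}\le KL^{-1/2}$. The moves of $(y,C)$ are thus
\begin{equation}\label{eq:moves}
\begin{array}{lll}
\text{test:}&\Delta y=Mw,&\quad\Delta C=-(1-V)L\,ww^\top,\\
\text{update:}\quad&\Delta y=O(h),&\quad\Delta C=hL\bigl(G_s+O(L^{-1/2})\bigr).
\end{array}
\end{equation}

\paragraph{Step 2: two ways of weighting the moves.}
Give each test the weight $e=\psi(z)|w|^2=\E'|\Delta y|^2$. For a quantity $g$ evaluated just before a move, put
\[
\tst{g}=\E\sum_{\mathrm{tests}}e\,g,\qquad\upd{g}=\E\sum_{\mathrm{updates}}h\,g.
\]
Both have bounded total mass, by~\eqref{eq:budget}. We claim that for every $\eps>0$ and every $i$,
\begin{gather}
\tst{\ind\{z^2>(1+\eps)L\}}\to0,\label{eq:A}\\
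\upd{(a_i^\top Ca_i-\ell_i(y)^2)^+}\to0.\label{eq:B}
\end{gather}
There are at most $kN$ tests, so~\eqref{eq:A} follows from~\eqref{eq:psi}. For~\eqref{eq:B}, observe that just before test $i$
\[
(Lv_i-\ell_i(y)^2)^+\le Lv_i\,\ind\{z^2\le(1-\eps)L\}+K\eps .
\]
By~\eqref{eq:close}, the expected $h$-weighted sum of these terms is at most $KLN^{-\eps}+K\eps$. Between this test and the next update, $v_i$ can only decrease. The displacement of $y$ over the same moves changes the sum by $O(\sqrt h)$, by~\eqref{eq:budget} and Cauchy--Schwarz. Since $\eps$ is arbitrary, \eqref{eq:B} follows.

We also need to know which sign vector an update uses. Just after test $i$, the mean lies on side $s_i$ of hyperplane $i$. Suppose that at the next update $y$ is at distance at least $\rho$ from all hyperplanes, and $s\ne s(y)$. Then the intervening tests have moved $y$ by at least $\rho$. By~\eqref{eq:budget},
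\begin{equation}\label{eq:sign}
\text{the expected number of such updates is at most }K/\rho^2.
\end{equation}

\paragraph{Step 3: averaging.}
Let $\chi(y)$ be bounded, with bounded first and second derivatives. Let $F(C)$ be Lipschitz on bounded sets. We claim that
\begin{equation}\label{eq:avg}
\frac1L\,\E\sum_{\mathrm{moves}}\chi(y)\,\Delta F\to0.
\end{equation}
Write $\Delta(\chi F)=\chi\,\Delta F+F\,\Delta\chi+\Delta\chi\,\Delta F$. The left side telescopes to a bounded quantity. At an update, the last two terms are $O(h)$. At a test, $|\E'\Delta\chi|\le Ke$ by Taylor's formula, and Cauchy--Schwarz gives
\[
\E'|\Delta\chi\,\Delta F|\le KL|w|^3\,\E'\bigl(|M|(1-V)\bigr)\le KL|w|^3\psi\le K\sqrt L\,e .
\]
So the expression in~\eqref{eq:avg} is $O(L^{-1/2})$.

Now let $F$ be smooth, and let $\chi$ have compact support in one cell, with noise matrix $G$. On this support, $|z|\ge c\sqrt L$ by Step~1. Put $\hat w=w/|w|$. By~\eqref{eq:moves} and~\eqref{eq:second}, uniformly on the support,
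\[
\frac{\E'\Delta F}{L}=
\begin{cases}
-e\,\bigl(\hat w^\top\nabla F(C)\hat w+o(1)\bigr)&\text{at a test},\\
h\,\bigl(\tr(G_s\nabla F(C))+o(1)\bigr)&\text{at an update}.
\end{cases}
\]
Together with~\eqref{eq:sign} and~\eqref{eq:avg}, this gives the balance equation
\begin{equation}\label{eq:balance}
\tst{\chi\,\hat w^\top\nabla F\,\hat w}=\upd{\chi\,\tr(G\nabla F)}+o(1).
\end{equation}

\paragraph{Step 4: crossings go to contact points.}
At a test of guard $i$, define
\[
D(y,C)=|(C-C_*(y))a_i|^2+\bigl(\ell_i(y)^2-a_i^\top C_*(y)a_i\bigr).
\]
Both terms are nonnegative. We claim that for every compact subset $E$ of a cell,
\begin{equation}\label{eq:contact}
\tst{\ind_E(y)\,D(y,C)}\to0.
\end{equation}

Fix $\bar y\in E$ and a small $\eps>0$, and put $\bar C=C_*(\bar y)$. Let $\chi\ge0$ be smooth, with support so close to $\bar y$ that $|\ell_j(y)^2-\ell_j(\bar y)^2|\le\eps$ for all $j$ and $\|C_*(y)-\bar C\|\le\eps$ there. The constants below depend on $E$, but not on $\bar y$, $\eps$ or $\chi$. We apply~\eqref{eq:balance} to
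\[
F(C)=\tfrac12\tr\bigl[(\bar C^{-1}(C-\bar C))^2\bigr],\qquad\nabla F=\bar C^{-1}(C-\bar C)\bar C^{-1}.
\]

For the updates, \eqref{eq:kkt} at $\bar y$ gives
\[
\tr(G\nabla F)=\sum_j\mu_j\bigl(a_j^\top Ca_j-\ell_j(\bar y)^2\bigr).
\]
The $\mu_j$ are bounded on $E$, by~\eqref{eq:rate}. By~\eqref{eq:B}, the right side of~\eqref{eq:balance} is therefore at most $K\eps\upd{\chi}+o(1)$.

For a test with normal $a=a_i$, we have $\hat w=Ca/|Ca|$. Put $\tilde C=\bar C^{-1/2}C\bar C^{-1/2}$ and $\tilde a=\bar C^{1/2}a$. For $t\ge0$,
\[
t^2(t-1)=(t-1)+(t-1)^2(t+1)\ge(t-1)+(t-1)^2.
\]
Applying this to the eigenvalues of $\tilde C$ gives
\begin{align*}
(Ca)^\top\nabla F\,(Ca)&=\tilde a^\top\tilde C^2(\tilde C-I)\tilde a\\
&\ge a^\top(C-\bar C)a+|\bar C^{-1/2}(C-\bar C)a|^2 .
\end{align*}
By~\eqref{eq:A} we may assume $z^2\le(1+\eps)L$, at a cost of $o(1)$. Then
\[
a^\top Ca=L\,\ell_i(y)^2/z^2\ge\ell_i(\bar y)^2-K\eps,
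\]
and in particular $c\le|Ca|\le K$. It follows that $\hat w^\top\nabla F\,\hat w\ge cD(\bar y,C)-K\eps$. Also $|D(y,C)-D(\bar y,C)|\le K\eps$. Hence
\[
\tst{\chi D}\le K\eps\bigl(\tst{\chi}+\upd{\chi}\bigr)+o(1).
\]
Sum this over a finite partition of unity on $E$. Letting $N\to\infty$ and then $\eps\to0$ proves~\eqref{eq:contact}.

\paragraph{Step 5: little time is spent near the hyperplanes.}
Fix $i$ and $0<\rho<1$, and write $\ell=\ell_i(y)$. We claim that, with $K$ independent of $\rho$,
\begin{equation}\label{eq:occ}
\limsup_N\upd{\ind\{|\ell|\le\rho\}}\le K\rho.
\end{equation}
Let $\chi$ be a smooth function of $\ell$ with $\ind\{|\ell|\le\rho\}\le\chi\le\ind\{|\ell|\le2\rho\}$.

The function $g(\ell)=(\ell^2+\rho^2)^{1/2}$ is convex and $1$-Lipschitz, and $g''\ge c/\rho$ on $[-3\rho,3\rho]$. Therefore
\[
\Delta g-g'(\ell)\Delta\ell\ge(c/\rho)\,\chi\,\min\bigl((\Delta\ell)^2,\rho^2\bigr).
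\]
Tests have $\E'\Delta\ell=0$, and updates change $g$ by $O(h)$. Telescoping $\E g$ and using~\eqref{eq:budget} yields
\begin{equation}\label{eq:tanaka}
\E\sum_{\mathrm{tests}}\chi\,\min\bigl((\Delta\ell)^2,\rho^2\bigr)\le K\rho.
\end{equation}

Next apply~\eqref{eq:avg} to $F=\min(\gamma,3\rho^2)$, where $\gamma=a_i^\top Ca_i$. At an update, $\Delta F\ge0$, and $\Delta F\ge chL$ if $\gamma\le2\rho^2$. By~\eqref{eq:B}, the updates contribute at least $c\upd{\ind\{|\ell|\le\rho\}}-o(1)$ to~\eqref{eq:avg}.

At a test of any guard, put $\omega=a_i^\top w$. Then $\Delta\ell=M\omega$, $\Delta\gamma=-(1-V)L\omega^2$ and $L\omega^2\le\gamma$. Since $F$ is concave in $\gamma$ and vanishes at $0$,
\[
-\Delta F\le(1-V)\frac{L\omega^2}{\gamma}F\le(1-V)\min(L\omega^2,3\rho^2).
\]
If $z^2\le2L$, then $M^2\le4L$. Using $\E'(1-V)=\E'M^2$, we get
\[
-\E'\Delta F/L\le\E'\min\bigl(M^2\omega^2,\,3\rho^2M^2/L\bigr)\le12\,\E'\min\bigl((\Delta\ell)^2,\rho^2\bigr).
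\]
For every test, $-\E'\Delta F/L\le e$, so those with $z^2>2L$ contribute $o(1)$ by~\eqref{eq:A}. Now~\eqref{eq:avg} and~\eqref{eq:tanaka} give~\eqref{eq:occ}.

\paragraph{Step 6: passage to the limit.}
Define the following sums over the moves up to time $t$:
\[
\mathcal B_t=\sum_{\mathrm{updates}}\Delta y,\qquad
\Theta_t=\sum_{\mathrm{tests}}\psi\,ww^\top,\qquad
\Lambda_i(t)=\sum_{\text{tests of }i}e .
\]
The process $y-\mathcal B$ is a martingale with predictable covariation $\Theta$, and $\sum_i\Lambda_i=\tr\Theta$. By~\eqref{eq:moves},
\[
S_t-S_0=\sum_{\mathrm{updates}}hG_s-\Theta_t+\sum_{\mathrm{tests}}\bigl(\psi-(1-V)\bigr)ww^\top+O(L^{-1/2}).
\]
The last sum is a martingale with second moment at most $\E\sum\psi|w|^4\le K/L$. Hence
\begin{equation}\label{eq:clock}
\sup_{t\le T}\Bigl\|\Theta_t-\sum_{\mathrm{updates}}hG_s\Bigr\|\to0\quad\text{in probability}.
\end{equation}

Letting $R\to\infty$, both~\eqref{eq:clock} and $\sup\|S_t\|\to0$ hold in probability for the unstopped chain, which we now consider. The processes $\mathcal B$, $\Theta$ and $\Lambda_i$ are tight, and their limits have locally Lipschitz paths. Square-integrable martingales started at a fixed point are tight if their predictable variations are tight with continuous limits~\cite[VI.4.13]{js}. Thus $y$ is tight too.

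Take a jointly convergent subsequence, with $y\Rightarrow Y$, and keep the names of the other limits. Since these limits are continuous, sums of bounded continuous functions of $y$ against the increments of $\Lambda_i$, or against $h$, converge jointly to the corresponding integrals.

By~\eqref{eq:occ}, letting $\rho\to0$ and then $R\to\infty$, the process $Y$ spends zero time on the hyperplanes. By~\eqref{eq:sign} and~\eqref{eq:clock}, $\Theta_t=\int_0^tG(Y)\,dt'$. Put $\beta=d\mathcal B/dt$. If $d=n$, the same reasoning identifies $\beta$ as stated.

Let $f\in C_c^\infty(\R^d)$, and put
\[
\Gamma(y,u)=\bigl(f(y+u)-f(y)-u\cdot\nabla f(y)\bigr)/|u|^2 .
\]
At every test, $\E'\Delta f=\E'\bigl(|Mw|^2\,\Gamma(y,Mw)\bigr)=O(e)$. The limits $\Lambda_i$ are absolutely continuous. So the tests within distance $\rho$ of a hyperplane are negligible as $N\to\infty$ and then $\rho\to0$.

On a compact subset of a cell, $|z|\to\infty$. There the crossing carries the fraction $1-o(1)$ of $e$, and its displacement is
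\[
-(1+o(1))\,zw=-(1+o(1))\,\ell_i(y)\frac{Ca_i}{a_i^\top Ca_i}.
\]
By~\eqref{eq:contact}, this is $u_i(y)+o(1)$, except for tests of vanishing total weight. The compensator of $f(y)$ therefore converges to
\[
\int_0^t\beta\cdot\nabla f(Y)\,dt'+\sum_i\int_0^t\Gamma(Y,u_i(Y))\,d\Lambda_i .
\]
The compensated processes are bounded in $L^2$ by~\eqref{eq:budget}. Their limit is thus a martingale in the filtration generated by $(Y,\mathcal B,\Lambda)$.

Put $\lambda_i=|u_i(Y)|^{-2}\,d\Lambda_i/dt$. This gives the martingale in (b). Applying~\eqref{eq:contact} in the same way to $\Theta=\sum e\,\hat w\hat w^\top$ gives $\sum_i\lambda_iu_iu_i^\top=G(Y)$ for almost every $t$. The second term of $D$ shows that $\lambda_i=0$ at almost every time when guard $i$ is inactive. This proves (b).

By~\cite[II.2.42]{js}, (b) says that $Y$ is a semimartingale with no continuous martingale part and with jump compensator $\sum_i\lambda_i\,\delta_{u_i(Y)}\,dt$. In particular, $Y$ has no fixed time of discontinuity. So $y_T\Rightarrow Y_T$, and since $S_T\to0$, part (a) follows.

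\paragraph{Step 7: uniqueness for $n=1$.}
Call a process on $[0,\infty)$ a \emph{solution} if it satisfies (b). Solutions exist from every starting point. Conditioning on the past at a stopping time again gives a solution.

Suppose $Y$ starts inside a cell. Until its first jump, it moves with velocity
\[
A_sY+b_s+G_s/(Y-q),
\]
where $q$ is the nearest threshold. At the midpoint of a bounded cell, the velocity lies between the two one-sided values. This field repels from the thresholds and jumps downwards at the midpoint. It is therefore one-sided Lipschitz on compact subsets of the cell, and the trajectory is unique. The velocity and~\eqref{eq:rate} then determine the rate of jumping to each end of the cell, at almost every time. So the law of $Y$ up to and including its first jump time $\tau$ is unique.

Fix $\alpha>0$ and a bounded continuous $g$. For a threshold $q$, let $U^+(q)$ and $U^-(q)$ be the supremum and infimum of $\E\int_0^\infty e^{-\alpha t}g(Y_t)\,dt$ over solutions started at $q$. For other points put
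\[
U^\pm(y)=\E_y\Bigl[\int_0^\tau e^{-\alpha t}g(Y_t)\,dt+e^{-\alpha\tau}U^\pm(Y_\tau)\Bigr].
\]
These bound the value of every solution started at $y$. Let $\delta$ be the maximum of $U^+-U^-$ over the thresholds.

Start at distance $\eps$ from $q$, and fix a small $\rho>0$. Integrating the jump rate along the trajectory shows that the probability of reaching distance $t\in[\eps,\rho]$ without jumping lies between $c\eps/t$ and $K\eps/t$. The mean time until $Y$ either jumps or reaches distance $\rho$ is thus $O(\eps)$. For $y=q\pm\eps$ we obtain
\[
U^+(y)=U^+(q)+O(\eps),\qquad U^-(y)=U^-(q)+O(\eps),
\]
\[
U^+(y)-U^-(y)\le\delta\,\E_ye^{-\alpha\tau}\le(1-c\eps)\delta .
\]

A solution started at $q$ leaves $(q-\eps,q+\eps)$ at an endpoint, since nearby jumps return to $q$. Apply (b) to functions equal to $(y-q)^2$ and to $y-q$ near $q$. The mean exit time is then $O(\eps^2)$, and each endpoint has probability $\frac12+O(\eps)$. Hence
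\[
U^+(q)\le\tfrac12\bigl(U^+(q+\eps)+U^+(q-\eps)\bigr)+O(\eps^2),
\]
and the reverse inequality holds for $U^-$. Subtracting gives $\delta\le(1-c\eps)\delta+O(\eps^2)$. Letting $\eps\to0$ gives $\delta=0$.

By uniqueness of Laplace transforms, the one-time marginals are unique for every starting point. Conditioning at successive times, as in~\cite[Theorem 4.4.2]{ek}, gives uniqueness in law.\qed

\subsection{Proof of Corollary~\ref{cor:fail}}

Take a closed ball around $y_0$ inside its cell. Constants in this proof are independent of $T\le1$. Let $Y$ be any subsequential limit. While $Y$ is in the ball, the jump rate $\sum\lambda_i$ and the compensating velocity $\sum\lambda_iu_i$ are bounded, by~\eqref{eq:rate}.

By~\eqref{eq:budget}, $\sup|m-x_0|\le1$ with probability at least $1-KT$. So with at least this probability, $|\beta|\le K$ almost everywhere on $[0,T]$. For small $T$ it follows that, with probability at least $1-KT$, the process has no jump and $|Y_T-y_0|<K_1T$. The first claim follows from the portmanteau theorem, applied along subsequences.

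Under the exact semantics, the tested variables stay in the ball with probability at least $1-KT$, by Doob's inequality. On that event the program agrees with the Gaussian recursion having fixed sign vector $s(y_0)$. For small $T$, the final covariance of that recursion on the tested variables is at least $cTI$. It therefore assigns probability $O(T^{d/2})$ to every ball of radius $K_1T$.\qed

\subsection{Proof of Proposition~\ref{prop:scheme}}

Let $q\ge\sigma^2>0$ and $\kappa\in\R$. Let $t_-<0<t_+$ be the roots of $t^2-(\kappa/\sigma^2)t-q$. Define the law $\nu(\sigma^2,\kappa,q)$ by giving the points $t_\pm$ and $0$ the masses
\[
\frac{\sigma^2}{t_\pm(t_\pm-t_\mp)}\qquad\text{and}\qquad1-\frac{\sigma^2}{q}.
\]
By the formulas for the sum and product of the roots, this is a probability law, and its first four moments are
\[
0,\qquad\sigma^2,\qquad\kappa,\qquad\kappa^2/\sigma^2+\sigma^2q .
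\]

Given the outcome of a test, let $\mu_3$ and $\mu_4$ be the third and fourth moments of $(\zeta-M)/\sqrt V$. Integration by parts expresses them in closed form, and they are analytic in $z$. The law is not supported on two points, so Pearson's inequality $\mu_4>1+\mu_3^2$ is strict. Put
\[
\tau=\frac{\mu_4-\mu_3^2-1}{2(\mu_4+6)},\qquad\sigma^2=1-\tau,\qquad
q=\frac{\mu_4-6\tau+3\tau^2}{\sigma^2}-\frac{\mu_3^2}{\sigma^4}.
\]
Then $0<\tau<1$. Also $q>\sigma^2$, because
\[
\sigma^4q\ge\mu_4-(\mu_4+6)\tau-\mu_3^2>1>\sigma^6 .
\]
The convolution of $\nu(\sigma^2,\mu_3,q)$ with $\normal(0,\tau)$ has moments $0,1,\mu_3,\mu_4$.

Substitute this law for that of $(\zeta-M)/\sqrt V$ in $m+\zeta w+\eta$. Since $\eta$ is independent of $\zeta$, all mixed moments of degree at most four are preserved. The resulting components are
\[
\normal\bigl(m+(M+\sqrt V\,t)w,\ \Sigma-(1-\tau V)ww^\top\bigr),\qquad t\in\{t_-,0,t_+\}.
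\]
They are nondegenerate, and all the formulas are analytic.\qed

\subsection{Proof of Theorem~\ref{thm:four}}

\paragraph{The components shrink.}
Just before test $i$,
\[
v_i\le v_i\,\ind\{z^2\le L/2\}+2\ell_i(m)^2/L .
\]
By Lemma~\ref{lem:budget}, the average of $\E v_i$ over these $N$ tests tends to zero. By~\eqref{eq:match}, tests do not increase $\E v_i$. The $a_i$ span $\R^n$, so the average of $\E\tr\Sigma$ over the updates tends to zero. This quantity starts at $nh$ and rises by at most $Kh$ per iteration. Hence
\begin{equation}\label{eq:collapse}
\sup_{t\le T}\E\tr\Sigma_t\to0.
\end{equation}

\paragraph{There are no jumps.}
Fix $0<\delta<1$, and divide the iterations into blocks of duration about $\delta$. Let $\bar m$ be the mean at the start of a block, and suppose $|\bar m|\le R$. During the block, track
\[
H=\int|x-\bar m|^4\,\normal(m,\Sigma)(dx)\ \ge\ \bigl(|m-\bar m|^2+\tr\Sigma\bigr)^2 .
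\]
Tests preserve $H$ on average, because the scheme has order four. Expanding the fourth power shows that an update satisfies
\[
\Delta H\le K_Rh\bigl(H+\sqrt H+h\bigr)\le K_R(h/\delta)(H+\delta^2).
\]
So $H+\delta^2$, discounted by $1+K_Rh/\delta$ at each update, is a nonnegative supermartingale. The total discount over a block is bounded independently of $\delta$. Conditionally on the start of the block, the maximal inequality gives
\[
\Pr\Bigl(\sup_{\mathrm{block}}H>\eps^4\Bigr)\le K_R\,(H_{\mathrm{start}}+\delta^2)/\eps^4 .
\]
Here $H_{\mathrm{start}}\le3(\tr\Sigma)^2$, which tends to zero in probability by~\eqref{eq:collapse}. Summing over the $O(1/\delta)$ blocks,
\[
\limsup_N\Pr\bigl(|m-\bar m|>\eps\text{ in some block}\bigr)\le K/R^2+K_R\,\delta/\eps^4 .
\]
Let $\delta\to0$ and then $R\to\infty$. It follows that $m$ is tight and that all its limits are continuous.

\paragraph{Identification of the limit.}
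Let $\mathcal M$ be the martingale formed by the test increments of $m$. The estimate on $H$, with $\bar m=0$, gives $\sup_t\E|m_t|^4\le K$. Hence $\sup_t\E|\mathcal M_t|^4\le K$. By~\eqref{eq:match},
\[
\mathcal M\mathcal M^\top+\Sigma-\sum_{\mathrm{updates}}\Delta\Sigma
\]
is a martingale. By~\eqref{eq:collapse}, it differs from $\mathcal M\mathcal M^\top-\sum hQ_s$ by $o(1)$ in $L^1$.

Take a joint limit of $m$, $\mathcal M$ and $\sum hQ_s$, and call its first coordinate $X$. By uniform integrability, $X$ is a continuous semimartingale whose covariation is the limit of $\sum hQ_s$. The derivative of this covariation is at least $cI$. By the occupation times formula applied to $\ell_i(X)$, the process $X$ spends zero time on the hyperplanes.

When $|\ell_i(m)|\ge\rho$, a crossing has probability at most $v_i/\rho^2$. By~\eqref{eq:collapse}, the expected fraction of iterations containing such a crossing tends to zero. Since $X$ is continuous, we may therefore replace $s$ by $s(X)$ in the limiting drift and covariation. So $X$ solves the martingale problem for~\eqref{eq:sde}, and its law is unique. Together with~\eqref{eq:collapse}, this proves (a) for the scheme.

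The exact Euler chain satisfies the same fourth-moment estimate. Its martingale part has predictable covariation $\sum hQ_s$, with $s=s(x)$. The same argument therefore applies to it.

\paragraph{Uniformity.}
If $\theta_N\to\theta$, the proof above goes through with uniform constants and gives $J_N(\theta_N)\to J(\theta)$. The same holds along subsequences. On a compact set, this implies that $J$ is continuous and that $J_N\to J$ uniformly. The claim on minimizers follows, which proves (b).

\paragraph{Order three.}
Suppose a scalar truncation has mean $\mu$, variance $\sigma^2>0$ and third central moment $\kappa$. Replace it by the law $\nu(\sigma^2,\kappa,\max(1,\sigma^2))$ from the proof of Proposition~\ref{prop:scheme}, shifted by $\mu$. This is a scheme of order three.

Run it on $W_N(1/2)$. Before each test the component is $\normal(m,h)$. While $|m|\ge1/4$, a crossing has probability $O(e^{-cN})$, and otherwise $(\mu,\sigma^2,\kappa)=(m,h,0)+O(e^{-cN})$. Up to exponentially small errors, $m$ thus moves by $+1$ or by $-1$ with probability $h/2$ each, and otherwise stays put. With probability tending to one it remains within $o(1)$ of $\frac12+\mathbb Z$ throughout. Every limit of the output is supported on $\frac12+\mathbb Z$, whereas $X_1$ is Gaussian. This proves (c).\qed

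\subsection{Proof of Proposition~\ref{prop:walk}}

By Theorem~\ref{thm:jump}, the means converge to a purely discontinuous local martingale $Y$. It starts at $\theta$, has jumps $\Delta Y=-Y_-$, and has predictable variation $t$. The purely discontinuous local martingales $[Y]_t-t$ and $-\int_0^tY_-\,dY$ have the same jumps, so they are equal. This is \'Emery's structure equation~\cite{emery}. Integration by parts now gives
\[
Y_t^2=\theta^2+2t-[Y]_t\le\theta^2+2t .
\]
We may therefore use polynomials in Theorem~\ref{thm:jump}(b). For $j\ge2$,
\[
\frac{d}{dt}\,\E Y_t^j=(j-1)\,\E Y_t^{j-2}.
\]
For $\theta=0$, the odd moments vanish and $\E Y_t^{2j}=\binom{2j}{j}(t/2)^j$. These are the moments of the arcsine law on $(-\sqrt{2t},\sqrt{2t})$. This proves (a), and also (b) for $\theta=0$.

For $\theta>0$, we have $Y_t=\sqrt{\theta^2+2t}$ until the first jump. The probability of no jump by time one is
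\[
\exp\Bigl(-\int_0^1\frac{dt}{\theta^2+2t}\Bigr)=\frac{\theta}{\sqrt{\theta^2+2}}.
\]
After a first jump at time $t<1$, the process restarts from $0$. Conditionally on this, $Y_1$ has a symmetric law without atoms. This proves (b).

Until the first crossing, the mean of the chain is at least $\theta$. The first crossing thus moves it by at least $\theta$. A test without a crossing moves it by at most $\sqrt v$, which tends to zero uniformly in probability. Hence, with probability tending to one, all tests succeed exactly when no jump exceeds $\theta/2$. This is a continuity event for $Y$, which on $[0,1]$ has either no jump or a jump of size at least $\theta$. This proves (c) for SOGA and DeGAS. The exact limit follows from Donsker's theorem and the reflection principle.\qed

\end{document}
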